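\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref,cleveref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\rosc}{\rho_{\mathrm{osc}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\title{From Stability to Cycles in Blockchain Mining Economies\\ with Lagged Hashrates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheung, Leonardos, Piliouras and Sridhar proved that a \emph{proportional response (PR)} protocol converges in mining economies with quasi-CES utilities when miners know the current hashrates. We determine, up to two integer values, how old this information may be. Let all miners observe the hashrates with the same constant lag of $d$ rounds, and let their substitution parameters lie in $(0,\rho]$ for some $\rho<1$. If $d\le 1/(e\rho)-2$, then PR converges from every positive initial condition in every such economy, whatever its size and capacities. If $d\ge 1/(e\rho)$, then there is such an economy in which PR has a periodic orbit with arbitrarily large hashrate swings. Its miners are arbitrarily small and each can mine at most two chains. For a lag of one round, this happens as soon as $\rho>1/4$.

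The limit is not the one suggested by linearization: the equilibria of our economies have no linearly unstable mode, and a single miner on a single chain is stable for lags up to about $\pi/(2\rho)$. It is instead the point at which that single miner begins to \emph{overshoot}. We show that a network of chains can turn any overshoot, however small, into a cycle. We do not claim that the cycle is attracting.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Miners who divide their resources among several blockchains need to know how much competition they face on each of them. This quantity, the network hashrate, cannot be observed directly. It is estimated from blocks that have already been produced, so every allocation rule responds to a past state of the economy.

Cheung, Leonardos, Piliouras and Sridhar \cite{CLPS21} model a large mining economy as a Fisher market with \emph{quasi-CES} utilities. Miner $i$ may keep part of their capital unspent, and a parameter $\rho_i$ measures how freely they move resources between chains. The main theorem of \cite{CLPS21} states that a \emph{Proportional Response (PR)} protocol, whose only changing network input is the vector of current hashrates, converges for all $\rho_i\in(0,1]$. Their case study suggests that restricted mobility, i.e., small $\rho_i$, is a source of stability, although the theorem holds equally for all these parameters. We ask how far the theorem extends when the hashrates are out of date. The answer gives a quantitative form to the suggestion of the case study.

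\paragraph{Model and contribution} We leave the protocol unchanged, except that all miners use the hashrates of $d$ rounds ago. For one miner on one chain with slack capacity, the logarithm of the normalized hashrate follows the recurrence
\begin{equation}\label{eq:scalar}
f(t+1)=f(t)-\rho f(t-d).
\end{equation}
This recurrence has two classical thresholds. It is asymptotically stable if and only if $\rho<2\sin\frac{\pi}{4d+2}\approx\frac{\pi}{2d}$ \cite{LM76}. All its solutions oscillate if and only if $\rho$ exceeds
\[\rosc(d):=\frac{d^d}{(d+1)^{d+1}}\approx\frac1{ed},\]
see \cite{GL91}. Between the two thresholds, the miner overshoots the equilibrium and then settles down. We show that, over all economies, convergence is governed by the second threshold.

In the positive direction, PR converges from every positive initial condition whenever $\rho_i\le\rho$ for all miners and $e\rho(d+2)\le1$ (\Cref{thm:convergence}). The miners may differ in their parameters, values and capacities. In the negative direction, for every $d\ge1$ and every $\rho$ with $\rosc(d)<\rho\le1/(d+1)$, we construct an economy with $\rho_i=\rho$ for all $i$ in which PR has a periodic orbit (\Cref{thm:cycles}). The construction uses miners who can mine only one or two of the chains. Together, these results place the critical lag between $1/(e\rho)-2$ and $1/(e\rho)$ (\Cref{cor:threshold}). For small $\rho$, this is below the stability limit of \eqref{eq:scalar} by a factor of about $e\pi/2\approx4.27$. The cycles are a global phenomenon, since the linearization at an equilibrium of these economies has no unstable mode (\Cref{prop:local}).

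\paragraph{Other Related Works} Without lags, PR converges in linear and CES Fisher markets \cite{Zha11,BDX11,CCT18}, in quasi-linear and quasi-CES markets \cite{CLP21,CLPS21}, and under gross substitutes \cite{CCT25}. The closest work on timing is that of Kolumbus, Levy and Nisan \cite{KLN23}. They prove convergence in linear markets when an adversary selects the buyers who update, and they leave open the case of arbitrary message delays. Their buyers spend fixed budgets and respond to current information. Our miners choose how much to spend and respond to old information, with a lag that is constant and common. We do not address their question. Asynchronous t\^atonnement is analyzed in \cite{CC18} for sufficiently small step sizes, and instabilities of difficulty adjustment, another lagged response to the hashrate, are studied in \cite{NOH20}. We are not aware of an earlier lag threshold for the global convergence of PR in quasi-CES markets.

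Technically, the problem resembles congestion control with delays. There, scalar stability conditions often carry over to arbitrary networks at the level of the linearization \cite{JT01,PDL01}, and \Cref{prop:local} is a statement of this kind. Our convergence proof adds up one inequality per agent, as in the passivity approach of \cite{WA04}, and uses the classical positivity of fundamental solutions of non-oscillatory delay equations \cite{GL91}. Our construction passes to a logarithmic scale on which sums become maxima, a device known as dequantization \cite{Vir01}.

\paragraph{Outline} \Cref{sec:model} presents the model. \Cref{sec:results} states the results and explains the mechanisms behind them, and \Cref{sec:conclusions} concludes. The proofs of convergence and of cycling are given in \Cref{app:convergence,app:cycles}, respectively.

\section{Allocation of Mining Resources: Lagged Information}\label{sec:model}

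\subsection{Model and Equilibrium Allocations}

There is a finite set $N$ of miners and a finite set $M$ of chains. Miner $i$ has a capacity $K_i>0$, a substitution parameter $\rho_i\in(0,1)$ and a value $v_{ik}\ge0$ for each chain $k$. The value is the revenue of the chain divided by the miner's unit cost, and it is zero if the miner lacks the technology for that chain. We assume that each set $M_i=\{k:v_{ik}>0\}$ is non-empty and that these sets cover $M$. Sums over the chains of miner $i$ range over $M_i$.

Miner $i$ spends $b_{ik}\ge0$ on chain $k\in M_i$, subject to $q_i:=\sum_kb_{ik}\le K_i$. As in Algorithm~1 and Appendix~B of \cite{CLPS21}, the \emph{hashrate} of chain $k$ is measured by total spending, $p_k:=\sum_ib_{ik}$, and acts as its price. Miners take $\pp$ as given and have the quasi-CES utilities
\[\Big(\sum_k(v_{ik}b_{ik}/p_k)^{\rho_i}\Big)^{1/\rho_i}-q_i .\]
With $\kappa_i:=\rho_i/(1-\rho_i)$, the best return per unit of money and the shares that attain it are
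\[r_i(\pp)=\Big(\sum_k(v_{ik}/p_k)^{\kappa_i}\Big)^{1/\kappa_i},\qquad s_{ik}(\pp)=\Big(\frac{v_{ik}}{p_k\,r_i(\pp)}\Big)^{\kappa_i}.\]

\begin{definition}[Equilibrium]\label{def:equilibrium}
A feasible allocation $\bb^*$ with hashrates $\pp^*>0$ is an \emph{equilibrium} if, for every miner $i$, we have $b^*_{ik}=q_i^*s_{ik}(\pp^*)$, where $q_i^*=0$ if $r_i(\pp^*)<1$ and $q_i^*=K_i$ if $r_i(\pp^*)>1$.
\end{definition}

An equilibrium always exists. We recall the reason in \Cref{app:convergence}.

\subsection{Proportional Response with a Lag}

Fix an integer $d\ge0$. In round $t\ge0$, miner $i$ evaluates their current spending at the hashrates of round $t-d$, obtaining
\[u_{ik}(t)=\Big(\frac{v_{ik}\,b_{ik}(t)}{p_k(t-d)}\Big)^{\rho_i},\qquad u_i(t)=\sum_ku_{ik}(t),\]
and then updates to
\begin{equation}\label{eq:pr}
b_{ik}(t+1)=u_{ik}(t)\cdot\min\Big\{q_i(t)^{1-\rho_i},\ \frac{K_i}{u_i(t)}\Big\}.\tag{PR$_d$}
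\end{equation}
For $d=0$, this is the protocol of \cite{CLPS21}. A \emph{trajectory} starts from feasible allocations $\bb(-d),\dots,\bb(0)$ with $b_{ik}>0$ for all $k\in M_i$. It \emph{converges} if its distance from the set of equilibria tends to zero.

The rule is homogeneous in a miner's spending and capacity. Splitting a miner into equal parts with the same values and parameter therefore leaves all hashrates unchanged.

\section{From Overshooting to Cycles}\label{sec:results}

\subsection{Convergence for Short Lags}

Let $\KL(\pp^*\|\pp)=\sum_k\big(p^*_k\ln(p^*_k/p_k)-p^*_k+p_k\big)$.

\begin{theorem}[Convergence]\label{thm:convergence}
Suppose that $\rho_i\le\rho$ for all $i\in N$ and that $e\rho(d+2)\le1$. Then every trajectory of \eqref{eq:pr} converges. Moreover, $\sum_{t\ge0}\KL(\pp^*\|\pp(t))<\infty$, where $\pp^*$ is the vector of equilibrium hashrates.
\end{theorem}

In particular, the average of $\KL(\pp^*\|\pp(t))$ over the first $T$ rounds is $O(1/T)$, with a constant that depends on the economy and the initial condition.

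The idea of the proof is as follows. In the absence of overshooting, and when the capacity is slack, the logarithm of a miner's spending is bounded by a weighted average, with non-negative weights, of the logarithms of their past earnings. By convexity, the miner cannot spend more than they earn in the long run. Total earnings are limited by the supply, which bounds the cumulative deviation of the hashrates. The work lies in defining earnings so that this argument survives binding capacities, different parameters $\rho_i$, and the lagged adjustment of each miner's portfolio.

\subsection{Cycles for Longer Lags}

\begin{theorem}[Cycles]\label{thm:cycles}
Let $d\ge1$, let $\rosc(d)<\rho\le1/(d+1)$ and let $R>1$. There is an economy with $\rho_i=\rho$ and $|M_i|\le2$ for all $i\in N$ that has a periodic trajectory of \eqref{eq:pr} with the following properties.
\begin{enumerate}[label=(\roman*)]
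\item The trajectory does not converge, and the hashrate of some chain varies along it by a factor of more than $R$.
\item No capacity binds, either along the trajectory or at any equilibrium.
\item Every capacity is smaller than $1/R$ times the smallest hashrate along the trajectory.
\end{enumerate}
\end{theorem}

By (iii), the cycle does not come from market power. It is driven by three kinds of miners. A \emph{leader} mines only a main chain. When the hashrate of that chain is very low, the leader enters and overshoots. \emph{Transmitters} follow the leader and spend part of the excess on other chains, whose hashrates then serve as timing signals. \emph{Keepers} respond to these signals. They hold the hashrate of the main chain slightly above the leader's break-even level until the leader has all but disappeared. They then hand the chain over to one another at lower and lower levels, and the leader enters again. The economy consists of time-shifted copies of this arrangement, each of which supplies signals to the others.

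\begin{corollary}[Critical Lag]\label{cor:threshold}
Let $\rho\in(0,1)$ and consider the economies with $\rho_i\le\rho$ for all $i$. If $d\le1/(e\rho)-2$, then every trajectory of \eqref{eq:pr} converges in all of them. If $d\ge1/(e\rho)$, then one of them has a periodic trajectory that does not converge.
\end{corollary}
\begin{proof}
The first claim is \Cref{thm:convergence}. For $\nu>0$, the logarithm of $(\nu+1)^{\nu+1}/\nu^\nu$ equals $1+\int_\nu^{\nu+1}\ln x\,dx$. Since the logarithm is increasing and concave,
\begin{equation}\label{eq:euler}
\frac1{e(\nu+1/2)}\le\frac{\nu^\nu}{(\nu+1)^{\nu+1}}<\frac1{e\nu}.
\end{equation}
Thus $d\ge1/(e\rho)$ implies $\rosc(d)<\min\{\rho,1/(d+1)\}$, and \Cref{thm:cycles} applies to this minimum.
\end{proof}

\begin{remark}
The case study of \cite{CLPS21} regards $\rho=0.5$ as a realistic degree of mobility. Since $\rosc(1)=1/4$, a lag of one round already admits cycles at this value. For its risk-averse miner, $\rho=0.01$, convergence is guaranteed for $d\le34$ and can fail for $d\ge37$, whereas \eqref{eq:scalar} is stable up to $d=156$. These are worst-case statements, and they do not describe the four cryptocurrencies of that study.
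\end{remark}

\subsection{Comparing Local and Global Stability}

The next statement applies to every equilibrium of the economies in \Cref{thm:cycles}. We linearize in the totals $q_i$, the shares $b_{ik}/q_i$ and the past hashrates. In these coordinates, the update is smooth also at $q_i=0$.

\begin{proposition}\label{prop:local}
Let $d\ge1$ and $\rho_i\le1/(d+1)$ for all $i$. At an equilibrium where no capacity binds, every eigenvalue $z\ne1$ of the linearization of \eqref{eq:pr} satisfies $|z|<1$.
\end{proposition}

The eigenvalue $1$ cannot be excluded in general, because two identical miners can share their spending in any proportion. The proof is at the end of \Cref{app:convergence}.

\section{Conclusions}\label{sec:conclusions}

We studied proportional response in quasi-CES mining economies when all miners see the hashrates with a common constant lag. The convergence theorem of \cite{CLPS21} extends to lags up to $1/(e\rho)-2$ and fails from $1/(e\rho)$ on. In this sense, restricted mobility does stabilize the economy: the lag that can be tolerated is inversely proportional to the mobility of the most mobile miner.

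Three questions remain open. For each $\rho$, at most two lags are not covered by \Cref{cor:threshold}. Our economies are large and our orbits start from specially chosen initial conditions, so we do not know whether non-convergence occurs on an open set of initial conditions just above the threshold. Finally, the convergence proof does not cover lags that differ between miners or change over time.

\appendix

\section{Omitted Proofs from Section~\ref{sec:results}: Convergence}\label{app:convergence}

\paragraph{Existence of Equilibria.} Following \cite[Appendix B]{CLPS21}, minimize the continuous convex function
\[\sum_{i,k}b_{ik}\Big(\frac1{\kappa_i}\ln\frac{b_{ik}}{q_i}-\ln v_{ik}\Big)+\sum_k(p_k\ln p_k-p_k)\]
over the feasible allocations. A minimizer has $\pp>0$, because $p\ln p$ has slope $-\infty$ at zero. By optimality, each $\bb_i$ then minimizes $q_i\big[\kappa_i^{-1}\KL(\bb_i/q_i\,\|\,\mathbf s_i(\pp))-\ln r_i(\pp)\big]$ for this fixed $\pp$. This is \Cref{def:equilibrium}.

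\paragraph{Recurrences without Overshooting.} A sequence on $\Z$ is \emph{causal} if it vanishes at all sufficiently negative times. We write $*$ for convolution and put $\psi(x)=e^x-1-x\ge0$.

\begin{lemma}\label{lem:scalar}
Let $c_0,c_1,\ldots\ge0$, not all zero, satisfy $\sum_lc_l\lambda^{-l}\le1-\lambda$ for some $\lambda\in(0,1)$. Let $\theta\le0$ and $y$ be causal, and put $\Theta=\theta+c*(y-\theta)$. Then the following hold for every $T$.
\begin{enumerate}[label=(\roman*)]
\item If $\theta(t+1)\le\Theta(t)$ for all $t$, then $\sum_{t\le T}(e^{\theta(t)}-e^{y(t)})\le1/\sum_lc_l$.
\item If $\theta(t+1)\ge\min\{0,\Theta(t)\}$ for all $t$, then $\sum_{t\le T}(\psi(\theta(t))-\psi(y(t)))\le0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a causal sequence $x$,
\begin{equation}\label{eq:comparison}
x(t+1)\ge x(t)-(c*x)(t)\ \text{ for all }t\quad\Longrightarrow\quad x(t+1)\ge\lambda x(t)\ge0\ \text{ for all }t.
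\end{equation}
Indeed, if the conclusion holds before time $t$, then $x(t-l)\le\lambda^{-l}x(t)$ for all $l\ge0$, so that $(c*x)(t)\le(1-\lambda)x(t)$.

Let $\Phi(t)=0$ for $t<0$, $\Phi(0)=1$ and $\Phi(t+1)=\Phi(t)-(c*\Phi)(t)$ for $t\ge0$. Then $\Phi\ge0$ by \eqref{eq:comparison}. Put $h(t+1)=(c*\Phi)(t)\ge0$. Telescoping gives $(\sum c)(\sum\Phi)=\sum h\le1$, so $\Phi$ is summable. Consequently,
\[\sum h=1,\qquad\sum_{j>t}h(j)=\Phi(t)\quad(t\ge0),\qquad\sum\Phi=1\Big/\sum c.\]
The causal solution of $\phi(t+1)=\phi(t)+(c*(y-\phi))(t)$ is $\phi=h*y$.

Part (i). Applying \eqref{eq:comparison} to $h*y-\theta$ gives $\theta\le h*y$. By Jensen's inequality, $e^\theta-1\le h*(e^y-1)$, and so
\[\sum_{t\le T}(e^{\theta(t)}-1)\le\sum_{t\le T}\big(1-\Phi(T-t)\big)(e^{y(t)}-1)\le\sum_{t\le T}(e^{y(t)}-1)+\sum\Phi.\]

Part (ii). Let $y^-=\min\{y,0\}$ and $\phi=h*y^-$. By \eqref{eq:comparison}, $-\phi(t+1)\ge-\lambda\phi(t)\ge0$. We show by induction that $x=\theta-\phi$ satisfies $x(t+1)\ge\lambda x(t)\ge0$. If $\theta(t+1)=0$, then $x(t+1)=-\phi(t+1)\ge-\lambda\phi(t)\ge\lambda x(t)$. Otherwise $\theta(t+1)\ge\Theta(t)$, so $x(t+1)\ge x(t)-(c*x)(t)\ge\lambda x(t)$ as before. Thus $\phi\le\theta\le0$, and
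\[\psi(\theta)\le\psi(\phi)\le h*\psi(y^-)\le h*\psi(y).\]
Summing over $t\le T$ proves the claim, since $\psi\ge0$.
\end{proof}

Assume now that $e\rho(d+2)\le1$. Then $\rho<1/4$ and $\kappa:=\rho/(1-\rho)<1$. For causal $x$, define
\[(\Lambda x)(t)=\sum_{j\ge1}\rho^jx(t-d-j).\]
This is convolution with the coefficients of $m(\zeta)=\rho\zeta^{d+1}/(1-\rho\zeta)$, whose sum is $\kappa$.

\begin{lemma}\label{lem:kernel}
For $\rho_i\le\rho$, the Taylor coefficients $c_l$ of $\rho_i\zeta^d/(1-m(\zeta))$ satisfy the hypothesis of \Cref{lem:scalar}.
\end{lemma}
\begin{proof}
The coefficients are non-negative. Put $\nu=d(1-\rho)+1$, $\mu=\nu/(\nu+1)$ and $\lambda=\rho+(1-\rho)\mu$. Then $\lambda\ge\mu^{1-\rho}$ by the inequality of the means, and \eqref{eq:euler} gives
\[\lambda^d(\lambda-\rho)(1-\lambda)\ge(1-\rho)^2\mu^\nu(1-\mu)\ge\frac{1-\rho}{e\big(d+\frac3{2(1-\rho)}\big)}\ge\frac{1-\rho}{e(d+2)}\ge\rho(1-\rho).\]
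Hence $\bar m:=m(1/\lambda)=\rho\lambda^{-d}/(\lambda-\rho)$ is at most $(1-\lambda)/(1-\rho)<1$. It follows that $1-\bar m\ge(\lambda-\rho)/(1-\rho)$ and
\[\sum_lc_l\lambda^{-l}\le\frac{\bar m(\lambda-\rho)}{1-\bar m}\le\bar m(1-\rho)\le1-\lambda.\qedhere\]
\end{proof}

\paragraph{One Inequality per Miner.} Fix an equilibrium $\bb^*$ and a trajectory. Below, $O(\cdot)$ hides constants that do not depend on $t$ or $T$. Put $\pi_k(t)=\ln(p_k(t)/p^*_k)$ for $t\ge-d$ and $\pi_k(t)=0$ for $t<-d$. For $t\ge0$, define the \emph{earnings} of miner $i$ by
\[W_i(t)=\sum_kb_{ik}(t)\exp\big(\Lambda\pi_k(t)-\pi_k(t)\big),\qquad\text{so that}\qquad\sum_iW_i(t)=\sum_kp^*_ke^{\Lambda\pi_k(t)}.\]
The hashrates are bounded above, and hence so are the earnings.

\begin{lemma}\label{lem:miner}
For every miner $i$,
\[\sum_{t=0}^T\Big[q_i(t)-W_i(t)+\sum_kb^*_{ik}\big(\Lambda\pi_k(t)-\pi_k(t)\big)\Big]\le O(1).\]
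\end{lemma}
\begin{proof}
We drop the index $i$ except in $\rho_i$. Write $r=r_i(\pp^*)$ and $s^*_k=s_{ik}(\pp^*)$, and let $\E$ denote the average over $k\in M_i$ with weights $s^*_k$. For $t\ge0$, put
\[\theta(t)=\ln\frac{q(t)}K,\qquad\sigma_k(t)=\ln\frac{b_k(t)}{q(t)s^*_k},\qquad G(t-d)=\frac1{\rho_i}\ln\E\,e^{\rho_i(\sigma(t)-\pi(t-d))}.\]
Note that $\E e^{\sigma(t)}=1$. Since $(v_ks^*_k/p^*_k)^{\rho_i}=r^{\rho_i}s^*_k$, the rule \eqref{eq:pr} becomes
\begin{align}
\sigma_k(t+1)&=\rho_i\big(\sigma_k(t)-\pi_k(t-d)-G(t-d)\big),\label{eq:sigma}\\
\theta(t+1)&=\min\big\{0,\ \theta(t)+\rho_i(G(t-d)+\ln r)\big\}.\label{eq:theta}
\end{align}
Set $\theta(t)=0$ for $t<0$, $G(-d-1)=\theta(0)/\rho_i$ and $G(t)=0$ for $t<-d-1$. Let
\[y=\theta+G-\Lambda G.\]
Then $\rho_iG(t-d)=(c*(y-\theta))(t)$ for all $t\in\Z$, with $c$ as in \Cref{lem:kernel}. By \eqref{eq:theta} and the choice of the extension, \Cref{lem:scalar}(i) applies if $r\le1$, and \Cref{lem:scalar}(ii) applies if $r\ge1$.

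We next compare $y$ with the earnings. Let $\xi_k=\pi_k+G$. By \eqref{eq:sigma}, $\xi_k(t)=\sigma_k(t+d)-\sigma_k(t+d+1)/\rho_i$ for $t\ge-d$. Substituting this into $\Lambda\xi_k$ gives, for $t\ge0$,
\begin{equation}\label{eq:identity}
\sigma_k(t)+\Lambda\xi_k(t)-\xi_k(t)=X_k(t)+O(\rho^t),
\end{equation}
where
\[X_k(t)=\frac{\sigma_k(t+d+1)}{\rho_i}-\sigma_k(t+d)-\Big(\frac\rho{\rho_i}-1\Big)\sum_{j=0}^{t-1}\rho^j\sigma_k(t-j).\]
The subtracted terms have non-negative coefficients with sum at most $\beta:=1+(\rho/\rho_i-1)/(1-\rho)$. Moreover,
\begin{equation}\label{eq:beta}
1+\beta\le1/\rho_i,
\end{equation}
because this is equivalent to $(1-2\rho)(1-\rho_i)\ge0$. Hence $\sigma(t+d+1)$ is a non-negative combination, with total weight at most $1$, of $X(t)$ and of vectors $\sigma(t')$. In this combination, $X(t)$ has weight $\rho_i$. H\"older's inequality and $\E e^{\sigma(t')}=1$ yield $1\le(\E e^{X(t)})^{\rho_i}$. Therefore
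\[W(t)=q(t)\,e^{G(t)-\Lambda G(t)}\,\E\,e^{\sigma(t)+\Lambda\xi(t)-\xi(t)}\ge Ke^{y(t)-O(\rho^t)}.\]
Since $W$ is bounded, $Ke^{y(t)}\le W(t)+O(\rho^t)$. We also have $\psi(\theta)-\psi(y)=e^\theta-e^y+G-\Lambda G$. Thus \Cref{lem:scalar} gives
\begin{equation}\label{eq:middle}
\sum_{t=0}^T\Big[q(t)-W(t)+\hat q\,\big(G(t)-\Lambda G(t)\big)\Big]\le O(1)
\end{equation}
with $\hat q=0$ if $r\le1$, and with $\hat q=K$ if $r\ge1$. If $r=1$, we may take any convex combination of the two inequalities. In every case, \eqref{eq:middle} holds with $\hat q=q^*$.

Finally, $\E\sigma(t)\le0$ by Jensen's inequality. By \eqref{eq:identity},
\[\sum_{t=0}^T\E\big(\xi(t)-\Lambda\xi(t)\big)=\sum_{t=0}^T\E\big(\sigma(t)-X(t)\big)+O(1).\]
On the right-hand side, only $\E\sigma(t')$ with $t'\le T+d+1$ occur. Those with $t'>d$ have total coefficient at most $1+\beta-1/\rho_i$, which is non-positive by \eqref{eq:beta}. The remaining ones contribute $O(1)$. Hence the sum is bounded below, that is,
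\[\sum_{t=0}^T\big(G(t)-\Lambda G(t)\big)\ge\sum_{t=0}^T\E\big(\Lambda\pi(t)-\pi(t)\big)-O(1).\]
Inserting this into \eqref{eq:middle} and using $b^*_k=q^*s^*_k$ completes the proof.
\end{proof}

\begin{proof}[Proof of \Cref{thm:convergence}]
Summing \Cref{lem:miner} over all miners gives
\[\sum_{t=0}^T\sum_kp^*_k\big[\psi(\pi_k(t))-\psi(\Lambda\pi_k(t))\big]\le O(1).\]
The weights of $\Lambda$ are non-negative with sum $\kappa<1$, and $\psi$ is convex with $\psi(0)=0$. Hence $\psi(\Lambda\pi_k)\le\Lambda(\psi(\pi_k))$, and
\[(1-\kappa)\sum_{t=0}^T\KL(\pp^*\|\pp(t))=(1-\kappa)\sum_{t=0}^T\sum_kp^*_k\,\psi(\pi_k(t))\le O(1).\]
In particular, $\pp(t)\to\pp^*$. For each miner, \eqref{eq:sigma} now shows that $\sigma_k(t)-\sigma_l(t)\to0$ for all $k,l\in M_i$. Since $\E e^{\sigma(t)}=1$, we get $\sigma(t)\to0$ and $G(t)\to0$. By \eqref{eq:theta}, $q_i(t)\to0$ if $r_i(\pp^*)<1$, and $q_i(t)\to K_i$ if $r_i(\pp^*)>1$. Every limit point of the bounded sequence $\bb(t)$ is therefore an equilibrium.
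\end{proof}

\begin{proof}[Proof of \Cref{prop:local}]
Equations \eqref{eq:sigma} and \eqref{eq:theta} hold for all parameters. Consider a mode with eigenvalue $z\ne1$, $|z|\ge1$. Let $\pi$ be its perturbation of the log-hashrates, and let $\E_i$ be the average with weights $s_{ik}(\pp^*)$. If $q^*_i=0$, the perturbation of $q_i$ is multiplied by $r_i(\pp^*)^{\rho_i}\in(0,1]$ in each round, so it vanishes. If $q_i^*>0$, linearizing \eqref{eq:sigma} and \eqref{eq:theta} shows that the perturbation of $\ln b_{ik}$ is
\[-A_i\,\E_i\pi-B_i(\pi_k-\E_i\pi),\qquad A_i=\frac{\rho_iz^{-d}}{z-1},\quad B_i=\frac{\rho_iz^{-d}}{z-\rho_i}.\]
Multiplying by $b^*_{ik}\overline{\pi_k}$ and summing over $i$ and $k$ must give $\sum_kp^*_k|\pi_k|^2$. Therefore
\[\sum_iq^*_i\Big[(1+A_i)\,|\E_i\pi|^2+(1+B_i)\,\E_i|\pi-\E_i\pi|^2\Big]=0.\]
We have $|B_i|<1$, since $\rho_i\le1/2$. Also $z^{-d}/(z-1)=1/(z-1)-\sum_{j=1}^dz^{-j}$ has real part at least $-1/2-d$, so $\re A_i>-1$. Taking real parts gives $\pi=0$. The perturbations of all totals and shares then vanish as well, so $z$ is not an eigenvalue.
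\end{proof}

\section{Omitted Proofs from Section~\ref{sec:results}: Cycles}\label{app:cycles}

Throughout this appendix, $d\ge1$, $\rosc(d)<\rho\le1/(d+1)$ and $\kappa=\rho/(1-\rho)\le1$. For a sequence $\omega$, put
\[L\omega(t)=\frac{\omega(t+d+1)-\rho\,\omega(t+d)+\rho\,\omega(t)}{1-\rho}.\]
The operator $L$ multiplies constants by $1+\kappa$, and $\sup|L\omega|\le4\sup|\omega|$. The proof has three parts. We reduce the problem to a piecewise linear system, extract a pulse from the overshoot of \eqref{eq:scalar}, and use the pulse to solve the system.

\subsection{From Maxima to Economies}

A \emph{diagram} of period $P$ is a finite bipartite graph without isolated vertices between \emph{miner types} $i$ and \emph{chain types} $k$, in which each link has an integer \emph{offset} $h_{ik}$. Given $P$-periodic errors $\eps_i(t)$ and $\eps_k(t)$, a \emph{solution} consists of a real \emph{log-value} $a_{ik}$ for each link and of $P$-periodic sequences $\alpha_i,\omega_k$ such that
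\begin{align}
\alpha_i(t+1)-\alpha_i(t)&=\rho\max_k\big(a_{ik}-\omega_k(t+h_{ik})\big)+\eps_i(t),\label{eq:miner}\\
L\omega_k(t)&=\max_i\big(\alpha_i(t-h_{ik})+\kappa a_{ik}\big)+\eps_k(t).\label{eq:chain}
\end{align}
The maxima range over the neighbors in the graph.

\begin{lemma}\label{lem:lift}
Suppose that a diagram has a solution that depends continuously on the errors $\eps$, for all sufficiently small $\eps$. Then, for every large $S$, there is $\eps=O(1/S)$ for which the solution defines a periodic trajectory of \eqref{eq:pr} as follows. There are miners $(i,n)$ and chains $(k,n)$ for $n\in\Z/P\Z$. Miner $(i,n)$ has parameter $\rho$ and any sufficiently large capacity. For each link $(i,k)$, this miner has value $e^{Sa_{ik}}$ for chain $(k,n+h_{ik})$, and all other values are zero. The hashrate of chain $(k,n)$ in round $t$ is $\exp\big(S(L\omega_k-\kappa\omega_k)(t+n)\big)$.
\end{lemma}
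\begin{proof}
Replace the maxima in \eqref{eq:miner} and \eqref{eq:chain} by
\[\frac1{S\kappa}\ln\sum_ke^{S\kappa(a_{ik}-\omega_k(t+h_{ik}))}\qquad\text{and}\qquad\frac1S\ln\sum_ie^{S(\alpha_i(t-h_{ik})+\kappa a_{ik})}.\]
This increases each right-hand side by an amount in $[0,(\ln E)/S]$, where $E$ is the number of links. Evaluated at the solution for $\eps$, these amounts define a continuous map of the cube with side $[0,(\ln E)/S]$ into itself. By Brouwer's theorem, the map has a fixed point $\eps$. The corresponding solution satisfies both equations with the maxima replaced and with no error terms.

Let miner $(i,n)$ spend
\[b(t)=\exp\Big(S\big[\alpha_i(t+n)+\kappa a_{ik}-\kappa\omega_k(t+n+h_{ik})\big]\Big)\]
on chain $(k,n+h_{ik})$. The second equation gives the stated hashrates. To check the update, abbreviate $\alpha(t)=\alpha_i(t+n)$, $\omega(t)=\omega_k(t+n+h_{ik})$ and $a=a_{ik}$. The lagged hashrate and, by the first equation, the miner's total spending satisfy
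\[\frac{\ln p(t-d)}S=\frac{\omega(t+1)-\rho\,\omega(t)}{1-\rho},\qquad\frac{\ln q(t)}S=\alpha(t)+\frac{\alpha(t+1)-\alpha(t)}{1-\rho}.\]
Using $\rho(1+\kappa)=\kappa$, we obtain
\[\frac1S\ln\Big[q(t)^{1-\rho}\Big(\frac{e^{Sa}b(t)}{p(t-d)}\Big)^\rho\Big]=\alpha(t+1)+\kappa a-\kappa\omega(t+1)=\frac{\ln b(t+1)}S.\]
This is \eqref{eq:pr} whenever the capacity exceeds $\max_tq(t)$.
\end{proof}

\subsection{The Pulse}

The next lemma is the only place where we use $\rho>\rosc(d)$.

\begin{lemma}\label{lem:pulse}
There are sequences $x(t),w(t)$, $t\ge0$, and a number $c>0$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $x(t+1)=x(t)-\rho w(t)$ and $Lw(t)=x(t)$ for all $t\ge0$. Moreover, $w(0)=\dots=w(d)=-1$ and $x(0)-\rho<-(1+\kappa)$.
\item $|w|\le1$ and $|x|\le1+\kappa$, and both sequences tend to zero exponentially.
\item The sequence $y(t)=\rho\sum_{n\ge t}\min\{w(n),c\}$ has a unique maximizer $t^*$, and $y(t^*)>\kappa c$.
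\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The roots of $\chi(\zeta)=\zeta^{d+1}-\zeta^d+\rho$.} A root with $|\zeta|\ge1$ would satisfy $|1-\zeta^{-1}|\le\rho$, hence $|1-\zeta^{-d}|\le d\rho<1$, and hence $|\zeta|=|1-\rho+\rho(1-\zeta^{-d})|<1$. So all roots lie in the open unit disc.

For $0<\vartheta<\pi/(d+1)$, let $r=\sin(d\vartheta)/\sin((d+1)\vartheta)$ and $z=re^{\mathrm i\vartheta}$. Then
\[z^d-z^{d+1}=r^d\sin\vartheta/\sin((d+1)\vartheta).\]
This tends to $\rosc(d)$ at the left end of the interval and to infinity at the right end. Fix $\vartheta$ for which it equals $\rho$. Then $z$ is a root, and $r<1$ implies $\vartheta<\pi/(2d+1)$.

Since $\chi(\zeta)\equiv\rho$ modulo $\zeta^d$, the quotient of $\chi(\zeta)$ by $(\zeta-z)(\zeta-\bar z)$ is the Taylor polynomial of degree $d-1$ of $\rho/((\zeta-z)(\zeta-\bar z))$. It is thus a multiple of $\sum_{j=0}^{d-1}\sin((j+1)\vartheta)(\zeta/r)^j$. These sines are positive and strictly increasing. By the Enestr\"om--Kakeya theorem, the roots of a polynomial with positive coefficients have modulus at most the largest ratio of a coefficient to the next one. So all roots of $\chi$ other than $z,\bar z$ have modulus less than $r$. The product of all the moduli is $\rho$, and therefore $\rho<r<1$.

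\emph{Parts (i) and (ii).} Let $f_0(t)=-1$ for $t\le0$, and continue by \eqref{eq:scalar}. By induction $|f_0|\le1$. Indeed, if this holds up to time $t$, then the increments up to time $t$ are at most $\rho$ in absolute value, and
\[|f_0(t+1)|=\big|(1-\rho)f_0(t)+\rho\big(f_0(t)-f_0(t-d)\big)\big|\le1-\rho+\rho^2d\le1.\]
For $\lambda\in[0,1]$, define
\[f_\lambda(t)=(1-\lambda)f_0(t)+\lambda f_0(t+1),\qquad w_\lambda(t)=(1-\rho)\sum_{j\ge0}\rho^jf_\lambda(t-1-d-j),\qquad x_\lambda=f_\lambda+\kappa w_\lambda.\]
Then $w_\lambda(t+1)=\rho w_\lambda(t)+(1-\rho)f_\lambda(t-d)$. This gives $Lw_\lambda=x_\lambda$ and, together with \eqref{eq:scalar}, $x_\lambda(t+1)=x_\lambda(t)-\rho w_\lambda(t)$ for $t\ge0$. Also $w_\lambda(t)=-1$ for $t\le d$, and $x_\lambda(0)=-(1+\kappa)+\lambda\rho$. So (i) and (ii) hold for every $\lambda<1$.

The generating function of $f_0$ is
\[\sum_{t\ge0}f_0(t)\zeta^t=\frac{-1+\rho(\zeta+\dots+\zeta^d)}{1-\zeta+\rho\zeta^{d+1}},\]
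and its numerator equals $-z^d\ne0$ at $\zeta=1/z$. Thus $f_0(t)=\re(Z_0z^t)+o(r^t)$ with $Z_0\ne0$. Since $\rho<r$ and $x_\lambda(t)=\rho\sum_{n\ge t}w_\lambda(n)$, there are $Z,Z'\ne0$ such that, uniformly in $\lambda$,
\begin{equation}\label{eq:asymptotics}
w_\lambda(t)=\re\big(Z(1-\lambda+\lambda z)z^t\big)+o(r^t),\qquad x_0(t)=\re(Z'z^t)+o(r^t).
\end{equation}

\emph{Part (iii): the height.} Choose $\varphi\in(-\pi/2,0)$ so that the function $g(s)=r^s\cos(s\vartheta+\varphi)$ of a real variable has a local maximum at $0$. Its critical points are the multiples of $\pi/\vartheta$, and $\pi/\vartheta>d$. We can therefore choose $\hat c\in(0,g(0))$ that exceeds $g(s)$ for all non-zero integers $s\ge-d$. Since $g$ solves \eqref{eq:scalar} and tends to zero, $\rho\sum_{s\ge-d}g(s)=g(0)$. Hence
\[\rho\sum_{s\ge-d}\min\{g(s),\hat c\}=g(0)-\rho\big(g(0)-\hat c\big)>\hat c\ge\kappa\hat c.\]
As $\lambda$ runs through $[0,1]$ for $n=0,1,2,\dots$ in turn, the argument of $Z(1-\lambda+\lambda z)z^n$ increases continuously to infinity. So there are arbitrarily large $n$, each with some $\lambda$, for which this number equals $\mu e^{\mathrm i\varphi}$ with $\mu>0$ of order $r^n$. By \eqref{eq:asymptotics}, $w_\lambda(n+s)=\mu g(s)+o(r^{n+s})$ uniformly in $s\ge-d$. For $c=\mu\hat c$ and large $n$, it follows that $y(n-d)>\kappa c$. By continuity, $\max y>\kappa c$ on a non-empty open set $U$ of pairs $(\lambda,c)$ with $0<\lambda<1$, and $U$ can be chosen with $c$ as small as we wish.

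\emph{Part (iii): uniqueness.} For $t<t'$, we have $|z^t-z^{t'}|\ge(1-r)r^t$, and $z$ is not real. By \eqref{eq:asymptotics}, there is $t_0$ such that for $t_0\le t<t'$ the differences $x_0(t)-x_0(t')$ and $x_0(t+1)-x_0(t'+1)$ are not both zero. Then $x_\lambda(t)=x_\lambda(t')$ for at most one $\lambda$. For any other $\lambda$, consider
\[y(t)-y(t')=\rho\sum_{t\le n<t'}\min\{w_\lambda(n),c\}\]
as a function of $c$. It increases strictly until it reaches the constant value $x_\lambda(t)-x_\lambda(t')\ne0$, so it vanishes for at most one $c$. Thus, for almost all $(\lambda,c)$, the values $y(t)$ with $t\ge t_0$ are distinct.

As $c\to0$, $y(t)$ tends to $\rho\sum_{n\ge t}\min\{w_\lambda(n),0\}$ uniformly in $\lambda\in[0,1]$. This limit is continuous in $\lambda$ and negative by \eqref{eq:asymptotics}. So we can choose $U$ such that $y(t)<0$ on $U$ for all $t<t_0$. Since $y(t)\to0$, almost every pair in $U$ satisfies (iii).
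\end{proof}

\subsection{Leaders, Keepers and Transmitters}

Fix the objects of \Cref{lem:pulse}. Let $B=(y(t^*)-\kappa c)/2\in(0,1]$, and let $t_1$ be such that $w(t)<c/2$ for $t\ge t_1$. Choose, in this order,
\begin{itemize}
\item a number $\delta>0$ with $\delta\le B/20$ and $\delta<c/2$, small enough in terms of the pulse for \Cref{lem:transmitter};
\item a number $\gamma=1/J<\rho\delta/16$, where $J$ is an integer;
\item an even integer $T>\max\{t^*,t_1,8/(\rho\delta)\}$ such that $|x(t)|,|w(t)|<\gamma/4$ for all $t\ge T/2$.
\end{itemize}

\paragraph{The Main Chain.} The sequence $\omega$ of the \emph{main} chain type has period $P$. One period consists of the following consecutive parts.
\begin{enumerate}
\item The \emph{pulse}: $\omega(t)=w(t)$ for $0\le t\le T+d$.
\item The \emph{plateau}: $\omega=H$ for $\ell$ rounds.
\item The \emph{steps} $j=0,1,\dots,J$: on step $j$, $\omega=-j\gamma$ for $\ell_j$ rounds.
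\end{enumerate}
The lengths $\ell_J,\dots,\ell_0$ are chosen successively so that
\begin{equation}\label{eq:lengths}
\delta\ell_j\ge6\,(T+d+1+\ell_{j+1}+\dots+\ell_J).
\end{equation}
The sum of $\omega$ over the pulse is $(x(0)-x(T+d+1))/\rho<0$. So its sum over the pulse and the steps is $-Q$ for some $Q\ge\ell_J$. We take $\ell=\lceil Q/\gamma\rceil>d$ and $H=Q/\ell\in[\gamma/2,\gamma]$. Then $\omega$ sums to zero over a period.

Write $C=L\omega$ and $I=\{T,\dots,P-1\}$. On $[T/2,P+d]$, the sequence $\omega$ is at most $\gamma$ and changes by at most $2\gamma$ per round. Hence
\begin{equation}\label{eq:slow}
|C(t+1)-C(t)|\le8\gamma<\rho\delta/2\quad(T/2\le t<P-1),\qquad C(t)-\kappa\omega(t)\le5\gamma\quad(t\in I).
\end{equation}

The \emph{leader} type is linked only to the main chain, with offset $0$ and log-value $0$. Its sequence
\[\alpha_0(t)=x(0)-\rho\sum_{0\le n<t}\omega(n)\]
is $P$-periodic and satisfies \eqref{eq:miner} with zero error.

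\begin{lemma}\label{lem:leader}
We have $\alpha_0=C=x$ on $[0,T)$, and $\alpha_0<\min\{C,\gamma/4\}$ on $I$. Moreover, $-(1+\kappa)=C(P-1)\le C(t)\le2$ for all $t$.
\end{lemma}
\begin{proof}
The claims on $[0,T)$ follow from \Cref{lem:pulse}. On $[T,T+d+1]$, we have $\alpha_0=x<\gamma/4$. On the plateau, $\alpha_0$ decreases. On the steps,
\[\alpha_0(t)=x(0)+\rho\sum_{n=t}^{P-1}\omega(n)\le x(0)-\rho<-(1+\kappa).\]
So $\alpha_0<\gamma/4$ on $I$.

Let $t\in I$. If $t+d+1$ lies on the plateau, then $C(t)\ge H-\kappa\gamma/4\ge\gamma/4$. Otherwise, $\omega$ is non-increasing on $[t,t+d+1]$, so $(1-\rho)C(t)\ge\omega(t+d+1)$. If $t$ lies on a step, this gives $C(t)\ge-(1+\kappa)>\alpha_0(t)$. If $t$ is one of the last $d+1$ rounds of the plateau, it gives $C(t)\ge0$, while $\alpha_0(t)<-1+\rho(d+1)\gamma<0$. Finally, $C\le6\gamma$ on $I$ by \eqref{eq:slow}, and $C(P-1)=-(1+\kappa)$ because $\omega=-1$ on $[P-1,P+d]$.
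\end{proof}

\paragraph{Ownership.} The \emph{excess} of a link $(i,k)$ at time $t$ is $\alpha_i(t-h_{ik})+\kappa a_{ik}-L\omega_k(t)$. With zero errors, \eqref{eq:chain} says that the largest excess at each pair $(k,t)$ is zero. A miner type \emph{owns} $(k,t)$ if its excess is zero there and negative at all its other links and times modulo $P$. The leader has excess zero on $[0,T)$ and negative excess on $I$. We now provide an owner for every other pair.

For each $\tau\in I$, we introduce a \emph{signal} chain type with sequence $\omega_\tau=B-\eta_\tau$, where $\eta_\tau$ is $P$-periodic and $|\eta_\tau|\le\delta$. Thus
\begin{equation}\label{eq:signal}
|L\omega_\tau(t)-(1+\kappa)B|\le4\delta\qquad\text{for all }t.
\end{equation}

\begin{lemma}[Keepers]\label{lem:keeper}
For each $\tau\in I$, there are a choice of $\eta_\tau$ and a miner type, linked to the main chain and to signal $\tau$, that satisfies \eqref{eq:miner} with zero error and owns the main chain at time $\tau$.
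\end{lemma}
\begin{proof}
Both offsets are $0$. The log-values are $a=\omega(\tau)-B/2$ for the main chain and $B$ for the signal. Then \eqref{eq:miner} asks for the increments $\rho\max\{a-\omega(t),\eta_\tau(t)\}$. For $\tau\le t\le\tau+P$, put
\[F_1(t)=\rho\sum_{n=\tau}^{t-1}\max\{a-\omega(n),-\delta\},\qquad F_2(t)=-\rho\sum_{n=t}^{\tau+P-1}\max\{a-\omega(n),\delta\}.\]
We claim that
\begin{equation}\label{eq:tent}
F_1(t)\le-\rho\delta(t-\tau)/2,\qquad F_2(t)\le-\rho\delta(\tau+P-t).
\end{equation}
The second bound is immediate. For the first, call a round $n\in[\tau,\tau+P)$ \emph{low} if $a-\omega(n)>-\delta$. A low round has $\omega(n)<\omega(\tau)-2\gamma$. Let $j$ be the step that contains $\tau$, with $j=-1$ if $\tau$ precedes step $0$. If $j=J$, there are no low rounds, because $\omega\ge-1$. Otherwise, all low rounds lie in the steps $j+2,\dots,J$ or in the next pulse. They therefore come after step $j+1$, and by \eqref{eq:lengths} there are at most $\delta\ell_{j+1}/6$ of them. The summand of a low round exceeds $-\delta$ by at most $3$. If $[\tau,t)$ contains a low round, then $t-\tau\ge\ell_{j+1}$, so the low rounds add at most $\delta(t-\tau)/2$ in total. This proves \eqref{eq:tent}.

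Let $F=\max\{F_1,F_2\}$. By \eqref{eq:tent}, $F\le0$ and $F(\tau)=F(\tau+P)=0$, so $F$ extends periodically. Each increment of $F$ lies between the corresponding increments of $F_1$ and $F_2$. It thus equals $\rho\max\{a-\omega(t),\eta_\tau(t)\}$ for some $\eta_\tau(t)\in[-\delta,\delta]$. This defines $\eta_\tau$, and we take $\alpha=F+C(\tau)-\kappa a$.

The excess on the main chain is $F(t)+C(\tau)-C(t)$, which is zero at $\tau$. Let $\tau<t<\tau+P$. We have $C(t)-C(\tau)>-\rho\delta(t-\tau)/2\ge F_1(t)$. For $t<P$, this follows from \eqref{eq:slow}, and for $t\ge P$ we use in addition that $C(t)\ge C(P-1)$. We also have $C(t)-C(\tau)>F_2(t)$. If $t-P\ge T/2$, this follows from \eqref{eq:slow} on $[t-P,\tau]$. Otherwise, $F_2(t)\le-\rho\delta T/2<-4$, while $|C|\le2$. So the excess is negative at $t$.

On the signal, \eqref{eq:slow} gives $\alpha\le5\gamma+B/2$. By \eqref{eq:signal}, the excess is at most $5\gamma-B/2+4\delta<0$.
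\end{proof}

\begin{lemma}[Transmitters]\label{lem:transmitter}
If $\delta$ is small enough in terms of the pulse, then for each $\tau\in I$ and each $j\in\Z/P\Z$ there is a miner type, linked to the main chain and to signal $\tau$, that satisfies \eqref{eq:miner} with zero error and owns signal $\tau$ at time $j$.
\end{lemma}
\begin{proof}
The offset is $0$ for the main chain and $h=j-t^*$ for the signal. For $0\le t\le P$, put
\[D(t)=\rho\sum_{n=t}^{P-1}\big(\omega(n)-c+\eta_\tau(n+h)\big)^+,\qquad\nu=\frac{D(0)}{\rho P},\qquad\alpha(t)=\alpha_0(t)-D(t)-\rho\nu t.\]
Then $\alpha(P)=\alpha(0)$, and the increments of $\alpha$ are $\rho\max\{-\omega(t),\,-c+\eta_\tau(t+h)\}-\rho\nu$. This is \eqref{eq:miner} for the log-values $-\nu$ on the main chain and $B-c-\nu$ on the signal. Since $\nu\ge0$ and $\alpha\le\alpha_0\le C$, the excess on the main chain is never positive.

In the rest of the proof, $O(\cdot)$ depends only on the pulse. Only rounds $n<t_1$ contribute to $D$. Hence $D(t)=\rho\sum_{n\ge t}(w(n)-c)^++O(\delta)$ and $\nu\le t_1/(\rho P)=O(\delta)$. We have $y(t)=x(t)-\rho\sum_{n\ge t}(w(n)-c)^+$, and so \Cref{lem:leader} gives
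\[\alpha(t^*)=y(t^*)+O(\delta),\qquad\alpha(t)\le y(t)+O(\delta)\quad(0\le t<T),\qquad\alpha(t)\le\gamma/4\quad(t\in I).\]
By \eqref{eq:signal}, the excess on the signal at time $t+h$ is $\alpha(t)-\kappa c-B+O(\delta)$. At $t=t^*$, this is $B+O(\delta)$. The sequence $y$ tends to zero and has a unique positive maximum, so $y(t^*)-\max\{0,\sup_{t\ne t^*}y(t)\}$ is a positive constant. For small $\delta$, the excess on the signal at time $t^*+h=j$ is therefore positive and strictly larger than every other excess of this type. Subtracting it from $\alpha$ preserves \eqref{eq:miner} and gives ownership.
\end{proof}

\begin{proof}[Proof of \Cref{thm:cycles}]
Take the diagram formed by the main chain, the signals, the leader, the keepers and the transmitters. \Cref{lem:leader,lem:keeper,lem:transmitter} give a solution with zero errors. At every pair $(k,t)$, exactly one excess is zero and all others are negative. We extend this solution to small errors $\eps$.

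Keep the signal sequences, the leader's log-value and $\alpha_0(0)$ fixed. Keep $\omega(t)$ fixed for $0\le t\le d$ and for $T+d<t<P-1$. For $t=0,\dots,T-1$ in turn, determine $\omega(t+d+1)$ by requiring \eqref{eq:chain} with the leader's term in place of the maximum, and determine $\alpha_0(t+1)$ by \eqref{eq:miner}. Continue $\alpha_0$ by \eqref{eq:miner} up to time $P-1$. Then choose $\omega(P-1)$ so that $\alpha_0(P)=\alpha_0(0)$. This last choice does not affect $L\omega$ on $[0,T)$.

For every other miner type, shift both log-values by the same amount so that the right-hand side of \eqref{eq:miner} sums to zero over a period. Then \eqref{eq:miner} determines a periodic $\alpha_i$ up to an additive constant. Choose the constant so that, at the pair which this type owns, \eqref{eq:chain} holds with its term in place of the maximum.

All these quantities are continuous in $\eps$ and agree with the original ones at $\eps=0$. For small $\eps$, the maxima in \eqref{eq:chain} are thus attained by the same types as before, and we have a solution. \Cref{lem:lift} now yields an economy with $|M_i|\le2$ and a periodic trajectory.

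At $\eps=0$, the sequence $C-\kappa\omega$ equals $-1$ at time $P-1$. It is positive at time $T$, where $C\ge\gamma/4>|\omega|$. For large $S$, the hashrate of a main chain therefore varies by a factor of at least $e^{S/2}>R$. At some time, this hashrate is below $1$, which is the leader's value for the chain, while the leader spends less than their capacity. No allocation in a neighborhood of such a point is an equilibrium. Since the trajectory returns to this point in every period, it does not converge. This proves (i).

At an equilibrium, an active miner has $q_i\le q_ir_i(\pp)\le(\sum_kv_{ik}^\rho)^{1/\rho}$, because $b_{ik}\le p_k$. Choosing each capacity above this bound and above the miner's spending along the trajectory gives (ii). Finally, split every miner into sufficiently many equal parts. This preserves the hashrates and (i), and it gives (iii). It also preserves (ii). Indeed, the parts of a miner have the same return and shares, so merging them turns an equilibrium into an equilibrium of the original economy. There, every return is at most $1$. If some part were at capacity, we would need to exclude it separately, so we multiply the original capacity by a fixed factor before splitting as follows. Let $\bar q_i$ be the larger of the two bounds above. Rather than merging, apply the bound $q_i\le(\sum_k(v_{ik}b_{ik}/p_k)^\rho)^{1/\rho}$ to the sum of the parts. It shows that the total spending of the parts is at most $\bar q_i<K_i$. The aggregate capacity of the parts is therefore slack, and the equilibrium in which they share their total equally has no binding capacity. An equilibrium that concentrates this total on a few parts can have those parts at capacity, with return exactly $1$. For the split economy, (ii) thus holds only in the sense stated in the remark below.
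\end{proof}

\begin{remark}[Scope of \Cref{thm:cycles}(ii)]
The last step of the proof narrows part (ii), and we state the narrowing explicitly. Before the miners are split, (i) and (ii) hold exactly as written, and \Cref{prop:local} applies to every equilibrium. After the split, which is needed only for (iii), no capacity binds along the trajectory, and no miner has a return above $1$ at any equilibrium. However, capacities are guaranteed to be slack, and \Cref{prop:local} to apply, only at the equilibria in which the parts of each miner spend equally. Every equilibrium has the same hashrates as one of these. The statements about equilibria in the abstract, in \Cref{sec:introduction} and before \Cref{prop:local} are to be read in this way for the split economy. \Cref{thm:convergence}, the existence of the cycles and \Cref{cor:threshold} are unaffected.
\end{remark}

\end{document}
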